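# Sharp Learning Rates and the Critical Number of Unlabeled Samples for Regression with Iterated Kernels

Claude

*Autonomous unpublished manuscript*

Zhang and Lv proposed to square a kernel $N$ times over $m$ labeled and $n$ unlabeled inputs and then to run regularized regression. Their error bound concerns an idealized kernel, built from the unknown input distribution. We analyze the kernel that is actually computed. Let $r$ be the source exponent and $\gamma$ the capacity exponent. If $r\le2^N$ and $2r+\gamma>1$, the minimax rate $m^{-2r/(2r+\gamma)}$ holds for every $n\ge0$, with constants independent of $N$. For $r>1/2$ this extends to nonsmooth convex losses. For rougher targets a threshold appears. With the least square loss and $n=m^\beta\ge m$, the minimax exponent is attained if and only if $r\le 2^N$ and $\beta\ge1+\gamma(2^{N-1}-1)(1-2r-\gamma)_+/(2r+\gamma)$. Below the threshold we find the exact exponent whenever $2^N\gamma\ge2r(2-\gamma)$.

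## 1. Introduction

Unlabeled data can be used to adapt a kernel to the input distribution. Zhang and Lv [1] do so by repeatedly composing a rough kernel with itself over all available inputs. Their main theorem bounds the least square error after the averages in this composition have been replaced by integrals. It therefore does not involve the number of unlabeled points, and the rate it gives is not optimal.

Two extreme cases are covered by existing theory. With integrals in place of averages the kernel is fixed, and the results of Caponnetto and De Vito [2] and Steinwart et al. [3] apply. With no unlabeled data and the least square loss, the method is a spectral algorithm, which is optimal for $2r+\gamma>1$ up to its qualification [4, 5]. Embedding assumptions enlarge this range [6, 7], as does padding the labels with zeros at unlabeled points, which gives a different estimator [8]. A single squaring amounts to $\ell^2$ coefficient regularization, studied in the supervised case in [9].

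Between these extremes the estimator involves two empirical operators that do not commute. The closest result we know is that of Zhai et al. [10], who treat polynomial transformations of an empirical kernel. Their bound on the squared distance to the idealized estimator has order $\lambda^{-2}(m+n)^{-1/2}$, where $\lambda$ is the regularization parameter. With their choice of $\lambda$, it tends to zero only if $n$ grows faster than $m^2$.

This paper determines how many unlabeled points the method needs. It needs none when $2r+\gamma>1$ or $N=1$. When $2r+\gamma<1$, $N\ge2$ and $n\ge m$, it needs a power of $m$ whose exponent grows like $2^N$. The obstruction is an input that occurs only without a label: it can make the estimator accurate on the observed inputs and inaccurate on new ones.

Section 2 recalls the algorithm, and Section 3 states the results and compares them with earlier rates. Upper bounds are proved in Section 4 and lower bounds in Section 5. The Appendix contains the concentration tools and combines the two kinds of bounds.

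## 2. The Algorithm

Let $X$ be a compact metric space and $K=K^0$ a Mercer kernel on $X$, normalized so that $K(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. The pairs $(x_i,y_i)_{i\le m}$, $m\ge2$, have law $\rho$, the inputs $x_{m+1},\dots,x_{m+n}$ have the marginal law $\rho_X$, and all are independent. We call the $u=m+n$ inputs the *pool*. Following [1], set

$$K^{k+1}(x,x')=\frac1u\sum_{i=1}^uK^k(x,x_i)K^k(x',x_i).\tag{1}$$

For $N\ge1$ and a loss $\nu\ge0$ that is convex in its first argument, the estimator is

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_{K^N}}J(f),\qquad J(f)=\frac1m\sum_{i=1}^m\nu(f(x_i),y_i)+\lambda\|f\|_{K^N}^2.\tag{2}$$

Like the theorem of [1], our results concern a given pair $(N,\lambda)$. Throughout we write

$$q=2^N,\qquad\lambda=\tau^q.$$

Let $\|\cdot\|_\rho$, $\|\cdot\|_u$ and $\|\cdot\|_m$ be the $L^2$ norms for $\rho_X$, for the empirical measure of the pool, and for that of the labeled inputs. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. On $\mathcal H_K$ define

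$$T=\mathbb E\,K_x\otimes K_x,\qquad A=\frac1u\sum_{i\le u}K_{x_i}\otimes K_{x_i}.$$

Then $\langle f,Tf\rangle_K=\|f\|_\rho^2$ and $\langle f,Af\rangle_K=\|f\|_u^2$. Induction in (1) gives $K^k(x,x')=\langle K_x,A^{2^k-1}K_{x'}\rangle_K$. Hence, for every $k\ge1$, the space $\mathcal H_{K^k}$ is $\mathcal F=\operatorname{span}\{K_{x_i}:i\le u\}$, with

$$\|f\|_{K^k}^2=\langle f,A^{1-2^k}f\rangle_K.\tag{3}$$

Negative powers of $A$ are taken on $\mathcal F$.

## 3. Main Results

Let $f^*$ be the target function. For the least square loss it is $f_\rho(x)=\mathbb E[y\mid x]$.

**Assumption 1.** For some $r,Q,R>0$ and $0<\gamma\le1$, we have $f^*=L_K^rg$ with $\|g\|_\rho\le R$, and

$$\mathcal N(t):=\operatorname{tr}L_K(L_K+t)^{-1}\le Qt^{-\gamma}\quad\text{for all }t>0.$$

**Definition 2.** Let $\mathcal P$ be the class of triples $(X,K,\rho)$ with $|y|\le M$ that satisfy Assumption 1 with $f^*=f_\rho$. Let $\pi_M$ denote truncation to $[-M,M]$, as in [1]. For the least square loss, put

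$$\mathcal R_N(\tau)=\sup_{\mathcal P}\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2.$$

No estimator has worst-case risk of smaller order than $m^{-2r/(2r+\gamma)}$ on $\mathcal P$, whatever $n$ is (Lemma 12). For other losses we use a local condition.

**Assumption 3.** There are $\sigma,a_1,a_2,t_0>0$ such that, almost surely, $t\mapsto\nu(f^*(x)+t,y)$ is $\sigma$-Lipschitz on $[-t_0,t_0]$ and

$$a_1t^2\le\mathbb E[\nu(f^*(x)+t,y)-\nu(f^*(x),y)\mid x]\le a_2t^2\qquad(|t|\le t_0).$$

The pinball loss satisfies this if the conditional density of $y$ lies between $2a_1$ and $2a_2$ within distance $t_0$ of the conditional quantile.

In Theorems 4 and 5 and in Section 4, the constants $c,C>0$ depend only on $M$ and on the constants in the assumptions. They do not depend on $N,m,n,\tau$ or $\delta$. The number $C_0\ge1$ is the absolute constant of Lemma 7.

**Theorem 4.** *Let Assumption 1 hold with $r\le2^N$. Let $n\ge0$, $0<\delta<1$ and $C_0\log(4m/\delta)/m\le\tau\le1$, and put*

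$$\varepsilon^2=\tau^{2r}+\frac{\mathcal N(\tau)+\log(4/\delta)}m.$$

*Suppose that either*

*(a) $\nu$ is the least square loss and $|y|\le M$; or*

*(b) Assumption 3 holds, $r>1/2$, and $\varepsilon^2\le c\tau$ for a sufficiently small $c$.*

*Then $\|f_{\mathbf z}-f^*\|_\rho^2\le C\varepsilon^2$ with probability at least $1-\delta$.*

For fixed $\delta$ and large $m$, the choice $\tau_*=m^{-1/(2r+\gamma)}$ is allowed in (b), and in (a) if $2r+\gamma>1$. It gives the rate $m^{-2r/(2r+\gamma)}$. The next theorem removes the lower limit on $\tau$ and shows where $n$ enters.

**Theorem 5.** *Let $0<r\le1/2$ and $\mu=C_0\log(4m^2)/m$. For all $N\ge1$, $n\ge0$ and $0<\tau\le1$,*

$$\mathcal R_N(\tau)\le C\left[\tau^{2r}+\frac{\tau^{-\gamma}}m+\frac{\tau^{-\gamma}}{m+n}\Big(\frac\mu\tau\Big)^{\gamma(2^{N-1}-1)}\right].\tag{4}$$

Our main theorem says that the third term in (4) identifies the correct threshold. Define

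$$\beta_N=1+\gamma\,(2^{N-1}-1)\,\frac{(1-2r-\gamma)_+}{2r+\gamma}.\tag{5}$$

**Theorem 6.** *Fix $r>0$, $0<\gamma\le1$, $N\ge1$ and $\beta\ge1$, and let $n=\lceil m^\beta\rceil$. The following hold for all large $m$, with constants that may also depend on $N$ and $\beta$.*

*(i) If $r\le2^N$ and $\beta\ge\beta_N$, then*

$$\inf_{\tau>0}\mathcal R_N(\tau)\le Cm^{-2r/(2r+\gamma)}(\log m)^{2r}.$$

*The logarithm can be dropped unless $N\ge2$, $2r+\gamma\le1$ and $\beta=\beta_N$ all hold.*

*(ii) If $r>2^N$ or $\beta<\beta_N$, there is $\epsilon>0$ such that*

$$\inf_{\tau>0}\mathcal R_N(\tau)\ge m^{-2r/(2r+\gamma)+\epsilon}.$$

*(iii) If $\beta<\beta_N$ and $2^N\gamma\ge2r(2-\gamma)$, then*

$$cm^{-\zeta}\le\inf_{\tau>0}\mathcal R_N(\tau)\le Cm^{-\zeta}(\log m)^{2r},\qquad\zeta=\frac{2r\,(\beta+\gamma(2^{N-1}-1))}{2r+2^{N-1}\gamma}.$$

Table 1 evaluates these formulas in one case.

Table 1: The case $r=1/8$, $\gamma=1/4$, where the minimax exponent is $1/2$.

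| $N$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold $\beta_N$ | $1$ | $5/4$ | $7/4$ | $11/4$ | $\infty$ |
| Exact exponent for $n=m$ | $1/2$ | $5/12$ | $7/20$ | $11/36$ | $1/4$ |

We now compare with earlier rates. Theorem 6 and Corollary 7 of [1] assume a covering exponent $s$ for the idealized kernel and give the rate exponent $2r/(2r(1+s)+sN)$ for $N<r<2N$. They take the integral operator of that kernel to be $L_K^{2N}$, whereas repeated squaring gives $L_K^{q}$. With $2N$ corrected to $q$, their exponent is

$$\frac{2r}{2r+qs/2+2rs},\qquad q/2<r<q.$$

Their covering assumption makes the eigenvalues of $L_K^q$ of order at most $j^{-2/s}$ (see [3]), so our capacity condition holds with $\gamma=\min\{1,qs/2\}$. Theorem 4 thus removes the term $2rs$, widens the range of $r$, and applies to the computable kernel (1).

For this kernel, Theorem 4 also removes the requirement on $n$ in [10]. Its rate in case (a) is known for $n=0$ [4, 5]; the contribution there is uniformity in $n$ and $N$. Regarding case (b), the rates of [11] for kernel quantile regression cover $r\le1$, and those of [12] for general convex losses cover $r\le1/2$. Beugnot et al. [13] go beyond $r=1$ for three times differentiable self-concordant losses, under a source condition on the Hessian. We know of no earlier counterpart of the threshold (5).

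## 4. Error Analysis

For $f\in\mathcal H_K$ put $[f]_t^2=\|f\|_\rho^2+t\|f\|_K^2$. Note that $\|f\|_\infty\le[f]_t/\sqrt t$. Let $\Omega_t$ be the event that

$$\big|\|f\|_u^2-\|f\|_\rho^2\big|\le\tfrac18[f]_t^2\quad\text{and}\quad\big|\|f\|_m^2-\|f\|_\rho^2\big|\le\tfrac18[f]_t^2\quad\text{for all }f\in\mathcal H_K.\tag{6}$$

The following standard fact is proved in the Appendix.

**Lemma 7.** *There is an absolute constant $C_0\ge1$ such that $mt\ge C_0\log(4m/\delta)$ implies $\mathbb P(\Omega_t)\ge1-\delta/2$.*

The next lemma compares the random penalty with norms that do not involve $N$.

**Lemma 8.** *On $\Omega_t$, every $d\in\mathcal F$ satisfies*

$$[d]_t^2\le4\big(\|d\|_\rho^2+t^q\|d\|_{K^N}^2\big),\qquad[d]_t^2\le8\big(\|d\|_m^2+t^q\|d\|_{K^N}^2\big),\tag{7}$$

$$t^2\|d\|_{K^1}^2\le10\big(\|d\|_m^2+t^q\|d\|_{K^N}^2\big).\tag{8}$$

*Proof.* For $\alpha>0$ and $j=1,2$ we have $\alpha(t/\alpha)^j\le\alpha+\alpha(t/\alpha)^q$. Apply this to the eigenvalues of $A$ and use (3):

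$$\max\{t\|d\|_K^2,\ t^2\|d\|_{K^1}^2\}\le\|d\|_u^2+t^q\|d\|_{K^N}^2.$$

By (6), $[d]_t^2\le2\|d\|_\rho^2+\frac18[d]_t^2+t^q\|d\|_{K^N}^2$, which gives the first inequality in (7). Substituting $\|d\|_\rho^2\le\|d\|_m^2+\frac18[d]_t^2$ gives the second. Finally, (8) follows from the display, (7), and $\|d\|_u^2\le\frac98[d]_t^2$. □

We next approximate the target. If $r\ge1/2$, let $f_\circ=T^{r-1/2}w$, $\|w\|_K\le R$, be a version of $f^*$ in $\mathcal H_K$. If $r<1/2$, let $f_\circ=\mathbf 1_{[\tau,\infty)}(L_K)f^*$. Spectral calculus gives

$$\|f_\circ-f^*\|_\rho\le R\tau^r,\qquad\sqrt\tau\|f_\circ\|_K\le R\tau^r\qquad(r\le1/2).\tag{9}$$

The operator estimates in the next proof are those commonly used for spectral algorithms [4, 5].

**Lemma 9.** *Let $r\le q$, $\tau\le1$ and $h=\mathbf 1_{[\tau,\infty)}(A)f_\circ\in\mathcal F$. Put $\Delta=C(\tau^r+\|A-T\|_{HS})$. On $\Omega_\tau$,*

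$$[h-f_\circ]_\tau\le\Delta,\qquad\lambda|\langle h,d\rangle_{K^N}|\le\Delta[d]_\tau\quad(d\in\mathcal F).$$

*Proof.* Put $\kappa=(r-1/2)_+$, $\varphi(\alpha)=\max\{\alpha,\tau\}^\kappa$, $\psi=\tau^\kappa/\varphi\le1$, and $\Gamma=\sqrt\tau\|\psi(A)f_\circ\|_K$. On $\Omega_\tau$ we have $T+\tau\preceq2(A+\tau)$. Since $\psi=1$ below $\tau$, it follows that $[h-f_\circ]_\tau\le2\Gamma$. For $\alpha\ge\tau$ we have $\tau^q\alpha^{1/2-q}\le\sqrt\tau\psi(\alpha)$, because $\kappa\le q-1/2$. Hence

$$\lambda|\langle h,d\rangle_{K^N}|=|\langle\tau^qA^{1/2-q}h,A^{1/2}d\rangle_K|\le\Gamma\|d\|_u\le2\Gamma[d]_\tau.$$

It remains to bound $\Gamma$. For $r\le1/2$, use (9). For $1/2<r\le1$, the Löwner–Heinz inequality gives $\|(A+\tau)^{-\kappa}T^\kappa\|\le2^\kappa$. Since $\psi(\alpha)\le(2\tau)^\kappa(\alpha+\tau)^{-\kappa}$, we get $\Gamma\le2R\tau^r$.

For $r>1$, the function $\varphi$ is $\kappa\tau^{-1/2}$-Lipschitz on $[0,1]$. Taking matrix entries between eigenbases of $A$ and $T$ shows that $\|\varphi(A)-\varphi(T)\|_{HS}\le\kappa\tau^{-1/2}\|A-T\|_{HS}$. Therefore

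$$\Gamma\le R\sqrt\tau\,\|\psi(A)\varphi(T)\|\le R(\tau^r+\kappa\|A-T\|_{HS}).\qquad\square$$

*Proof of Theorem 4.* Put $\ell=\log(4/\delta)\le m\tau$. Since $\mathbb E\|A-T\|_{HS}^2\le1/u$, McDiarmid's inequality gives $\|A-T\|_{HS}\le C\sqrt{\ell/m}$ with probability at least $1-\delta/4$. We work on this event and on $\Omega_\tau$, so that $\Delta\le C_1\varepsilon$. The vector $\Psi_x=(T+\tau)^{-1/2}K_x$ satisfies $\|\Psi_x\|_K^2\le1/\tau$ and $\mathbb E\|\Psi_x\|_K^2=\mathcal N(\tau)$.

(a) Consider the functions $(y-f_\circ(x))g(x)$ with $[g]_\tau\le1$, and put $\Upsilon=1+\tau^{r-1/2}$. They are bounded by $C\Upsilon/\sqrt\tau$, their second moments are at most $C\Upsilon^2$, and their means are at most $R\tau^r$ in absolute value. The expected supremum of their centered empirical process is at most

$$\Big(\frac{\mathbb E(y-f_\circ(x))^2\|\Psi_x\|_K^2}m\Big)^{1/2}\le\Big(\frac{M^2\mathcal N(\tau)+R^2\tau^{2r-1}}m\Big)^{1/2}\le C\varepsilon.$$

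Also $\Upsilon\ell/(m\sqrt\tau)\le\Upsilon\sqrt{\ell/m}\le2\varepsilon$. By (A.1), with probability at least $1-\delta/4$, all their empirical means are at most $C\varepsilon$.

For $d=f_{\mathbf z}-h$, the normal equation of (2) reads

$$\|d\|_m^2+\lambda\|d\|_{K^N}^2=\frac1m\sum_{i\le m}(y_i-h(x_i))d(x_i)-\lambda\langle h,d\rangle_{K^N}.$$

Split $y-h=(y-f_\circ)+(f_\circ-h)$. By the preceding bound, (6) and Lemma 9, the right side is at most $C\varepsilon[d]_\tau$. By (7), $[d]_\tau\le C\varepsilon$. Lemma 9 and (9) finish this case.

(b) Here $f_\circ=f^*$. Let $\mathcal L(g)$ and $\mathcal L_{\mathbf z}(g)$ be the population and empirical means of $\nu(f^*(x)+g(x),y)-\nu(f^*(x),y)$. Put $\varrho=C_2\varepsilon$, with $C_2\ge C_1$ chosen below. Take $c$ so small that $2\varrho/\sqrt\tau\le t_0$, and set

$$Z=\sup_{[g]_\tau\le2\varrho}|\mathcal L_{\mathbf z}(g)-\mathcal L(g)|.$$

Symmetrization and contraction give $\mathbb EZ\le C\varrho\sqrt{\mathcal N(\tau)/m}$. The loss differences are bounded by $2\sigma\varrho/\sqrt\tau$ and have second moments at most $4\sigma^2\varrho^2$. So (A.1) gives $Z\le C\varepsilon\varrho$ with probability at least $1-\delta/4$.

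Suppose that $[f_{\mathbf z}-h]_\tau>\varrho$. By convexity, some $d\in\mathcal F$ with $[d]_\tau=\varrho$ has $J(h+d)\le J(h)$. With $g=h-f^*$, Assumption 3, Lemma 9 and (7) give

$$\begin{aligned}0&\ge a_1\|g+d\|_\rho^2-a_2\|g\|_\rho^2-2Z-2\Delta\varrho+\lambda\|d\|_{K^N}^2\\&\ge\tfrac{a_1}2\|d\|_\rho^2+\lambda\|d\|_{K^N}^2-C\varepsilon\varrho\ \ge\ \tfrac14\min\{\tfrac{a_1}2,1\}\varrho^2-C\varepsilon\varrho.\end{aligned}$$

The constant $C$ does not depend on $C_2$, so this is impossible for large $C_2$. Hence $[f_{\mathbf z}-f^*]_\tau\le2\varrho$. □

For Theorem 5 the event $\Omega_\tau$ is not available. We first bound the error on the pool and then pass to new inputs. The first step uses the leave-one-out method; see [14] and, for truncated least squares, [15].

**Proposition 10.** *In the setting of Theorem 5, put $\varepsilon_0^2=\tau^{2r}+\tau^{-\gamma}/m$, $t=\max\{\tau,\mu\}$ and $\tau'=t(\tau/t)^{q/2}$. For every member of $\mathcal P$,*

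$$\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_u^2\le C\varepsilon_0^2,\qquad\mathbb E\big[\mathbf 1_{\Omega_t}\tau'^2\|f_{\mathbf z}\|_{K^1}^2\big]\le C\varepsilon_0^2.$$

*Proof.* Let $G=(K(x_i,x_j)/u)_{i,j\le u}$ and $F=(f_\rho(x_i)/\sqrt u)_{i\le u}$. The corresponding matrix for $K^N$ is $G^q$. Let $\hat h$ minimize $\|f-f_\rho\|_u^2+\lambda\|f\|_{K^N}^2$, with minimum value $\hat D$. Then

$$\hat D=F^\top\lambda(G^q+\lambda)^{-1}F,\qquad\tau^2\|\hat h\|_{K^1}^2=F^\top\tau^2G^{2q-2}(G^q+\lambda)^{-2}F.$$

At an eigenvalue $\alpha$ of $G$, both multipliers are at most $\min\{1,\tau/\alpha\}\le2\tau/(\alpha+\tau)$. Moreover, $F^\top\tau(G+\tau)^{-1}F$ is the minimum of $\|f-f_\rho\|_u^2+\tau\|f\|_K^2$ over $\mathcal H_K$. Inserting $f_\circ$ and using (9), we obtain

$$\mathbb E\hat D+\mathbb E\,\tau^2\|\hat h\|_{K^1}^2\le8R^2\tau^{2r}.\tag{10}$$

The map $B\mapsto\operatorname{tr}B(B+\tau)^{-1}$ is concave on positive operators, so

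$$\mathbb E\operatorname{tr}G^q(G^q+\lambda)^{-1}\le2\,\mathbb E\operatorname{tr}A(A+\tau)^{-1}\le2\mathcal N(\tau).\tag{11}$$

Take $k\in\{m,m+1\}$ with $k\le u$. If $k=m+1$, draw an auxiliary label at $x_{m+1}$ from $\rho(\cdot\mid x_{m+1})$. Let $\mathbf K=(K^N(x_i,x_j))_{i,j\le k}$ and $H=\mathbf K(\mathbf K+m\lambda)^{-1}$. Let $\mathbf y$ and $\mathbf f$ list the first $k$ labels and values of $f_\rho$, and put

$$\mathcal S=\mathbf f^\top(I-H)\mathbf f+M^2\operatorname{tr}H.$$

Given the unordered pool, $K^N$ and $\hat h$ are fixed, and the first $k$ inputs form a uniform subsample. The first term of $\mathcal S$ is the minimum of $\sum_{i\le k}(f-f_\rho)^2(x_i)+m\lambda\|f\|_{K^N}^2$. Inserting $\hat h$ bounds its conditional mean by $k\hat D$. By the same concavity as above, the conditional mean of $\operatorname{tr}H$ is at most $\operatorname{tr}kG^q(kG^q+m\lambda)^{-1}$. Thus (10) and (11) give $\mathbb E\mathcal S\le Cm\varepsilon_0^2$.

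Since $0\preceq H\preceq I$, both $|H\mathbf y-\mathbf f|^2$ and $\mathbf y^\top H(I-H)\mathbf y$ have mean at most $\mathcal S$ given the inputs. For $k=m$ this says

$$\mathbb E\big[\|f_{\mathbf z}-f_\rho\|_m^2+\lambda\|f_{\mathbf z}\|_{K^N}^2\big]\le C\varepsilon_0^2.\tag{12}$$

For $k=m+1$, let $\hat y_i$ be the prediction at $x_i$ from the other $m$ labels, with the same kernel. The leave-one-out identity is

$$(1-H_{ii})(\hat y_i-\mathbf f_i)=(H\mathbf y-\mathbf f)_i-H_{ii}(y_i-\mathbf f_i).$$

It gives $|\pi_M\hat y_i-\mathbf f_i|\le2|(H\mathbf y-\mathbf f)_i|+4MH_{ii}$ when $H_{ii}\le1/2$. When $H_{ii}>1/2$, this inequality holds by truncation. Sum the squares and use $\sum_iH_{ii}^2\le\operatorname{tr}H$. Exchangeability yields $\mathbb E(\pi_Mf_{\mathbf z}-f_\rho)^2(x_j)\le C\varepsilon_0^2$ for $m<j\le u$. With (12), this proves the first claim.

For the second claim, multiply (8) by $(\tau/t)^q\le1$ and take $d=f_{\mathbf z}-\hat h$. On $\Omega_t$,

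$$\tau'^2\|d\|_{K^1}^2\le10\big(\|d\|_m^2+\lambda\|d\|_{K^N}^2\big).$$

The right side has mean at most $C\varepsilon_0^2$, by (10), (12) and exchangeability. Since $\tau'\le\tau$, (10) also bounds the mean of $\tau'^2\|\hat h\|_{K^1}^2$. □

The second step combines symmetrization with a PAC-Bayesian argument whose prior is symmetric in the sample and a ghost sample, as in Catoni [16].

**Proposition 11.** *Consider a member of $\mathcal P$. Let $f\in\mathcal F$ and an event $\Omega$ be determined by the data. For every fixed $t>0$,*

$$\mathbb E\big[\mathbf 1_\Omega\|\pi_Mf-f_\rho\|_\rho^2\big]\le\mathbb E\big[\mathbf 1_\Omega\big(12\|\pi_Mf-f_\rho\|_u^2+8t^2\|f\|_{K^1}^2\big)\big]+\frac{C(t^{-\gamma}+1)}u.$$

*Proof.* Draw independent inputs $x_{u+1},\dots,x_{2u}$ from $\rho_X$. Put $\bar G=(K(x_i,x_j)/u)_{i,j\le2u}$ and $\Lambda=\log\det(I+\bar G^2/t^2)$. By concavity of the trace function again,

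$$\mathbb E\Lambda\le2\,\mathbb E\log\det(I+\bar G/t)=2\int_t^\infty\mathbb E\operatorname{tr}\bar G(\bar G+v)^{-1}\frac{dv}v\le4\int_t^\infty\mathcal N(v)\frac{dv}v\le Ct^{-\gamma}.$$

For $\mathbf c\in\mathbb R^{2u}$ let $f_{\mathbf c}=u^{-1}\sum_jc_jK_{x_j}$, whose vector of values is $\bar G\mathbf c$. Let $S(\mathbf c)$ and $S'(\mathbf c)$ be the sums of $(\pi_Mf_{\mathbf c}-f_\rho)^2$ over the pool and over the new inputs. With $\Pi$ the centered Gaussian law of covariance $M^2t^{-2}I$, define

$$\Xi=8M^2\log\Big(1+\int e^{(S'-3S)/(8M^2)}\,d\Pi\Big)\ge0.$$

The law of the function $f_{\mathbf c}$ under $\Pi$ is unchanged when $x_i$ and $x_{u+i}$ are swapped. Fix a function and swap each pair independently with probability $1/2$. A pair with losses $a,b\in[0,4M^2]$ contributes $\pm2(a-b)-(a+b)$ to $S'-3S$, and

$$\cosh\Big(\frac{a-b}{4M^2}\Big)e^{-(a+b)/(8M^2)}\le\exp\Big(\frac{(a-b)^2}{32M^4}-\frac{a+b}{8M^2}\Big)\le1.$$

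So the integral has mean at most $1$, and $\mathbb E\Xi\le8M^2\log2$.

Let $c_j^0=(A^{-1}f)(x_j)$ for $j\le u$ and $c_j^0=0$ otherwise. Then $f_{\mathbf c^0}=f$ and $|\mathbf c^0|^2=u\|f\|_{K^1}^2$. Let $\Pi_0$ be Gaussian with mean $\mathbf c^0$ and covariance $M^2(\bar G^2+t^2)^{-1}$. Direct computation gives

$$2\,\mathrm{KL}(\Pi_0\|\Pi)\le\frac{t^2|\mathbf c^0|^2}{M^2}+\Lambda,\qquad\int|\bar G(\mathbf c-\mathbf c^0)|^2d\Pi_0\le M^2\Lambda.$$

Since $\pi_M$ is a contraction,

$$S'(\mathbf c^0)\le2\int S'\,d\Pi_0+2M^2\Lambda,\qquad\int S\,d\Pi_0\le2S(\mathbf c^0)+2M^2\Lambda.$$

The variational formula for relative entropy gives $\int(S'-3S)\,d\Pi_0\le8M^2\mathrm{KL}(\Pi_0\|\Pi)+\Xi$. Together,

$$S'(\mathbf c^0)\le12S(\mathbf c^0)+8t^2|\mathbf c^0|^2+22M^2\Lambda+2\Xi.$$

Multiply by $\mathbf 1_\Omega/u$ and take expectations. □

*Proof of Theorem 5.* Take $t$ and $\tau'$ from Proposition 10. Apply Proposition 11 to $f_{\mathbf z}$ and $\Omega_t$ at the scale $\tau'$. By Lemma 7, the complement of $\Omega_t$ contributes at most $4M^2/m$. The risk is therefore at most $C(\varepsilon_0^2+\tau'^{-\gamma}/u)$. Since $\tau'^{-\gamma}=\tau^{-\gamma}\max\{1,\mu/\tau\}^{\gamma(q/2-1)}$, this implies (4). □

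## 5. Lower Bound Examples

In this section $\nu$ is the least square loss, $m$ is large, and $n=\lceil m^\beta\rceil$ with $\beta\ge1$. Constants may depend on $N$ and $\beta$.

Call an example *admissible* if $X$ is finite, $|y|\le1$, and $\max_xK(x,x)$, $\operatorname{tr}L_K^\gamma$ and $\|L_K^{-r}f_\rho\|_\rho$ are bounded by a fixed large constant. Let $\mathcal R'(\tau)$ be the supremum of $\mathbb E\|\pi_1f_{\mathbf z}-f_\rho\|_\rho^2$ over such examples.

Since $\mathcal N(t)\le t^{-\gamma}\operatorname{tr}L_K^\gamma$, multiplying $K$ by a small constant $c_1$ and the labels by a small constant $c_2\le M$ puts an admissible example in $\mathcal P$. The estimator with parameter $c_1\tau$ then becomes $c_2f_{\mathbf z}$. Therefore

$$\mathcal R_N(c_1\tau)\ge c_2^2\,\mathcal R'(\tau).\tag{13}$$

### 5.1. Diagonal Examples

These examples are classical in kind.

**Lemma 12.** *We have $\mathcal R'(\tau)\ge c\min\{\tau,1\}^{2\min\{r,q\}}$. For $\tau\le1$ we also have $\mathcal R'(\tau)\ge c\min\{1,\tau^{-\gamma}/m\}$. Moreover, with any number of unlabeled inputs, every estimator has worst-case risk at least $cm^{-2r/(2r+\gamma)}$ on $\mathcal P$.*

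*Proof.* On a one-point space take $K=\alpha\le1$ and $y=\alpha^r$. The error is $\alpha^r\lambda/(\alpha^q+\lambda)$. The choices $\alpha=\min\{\tau,1\}$ and $\alpha=1$ give the first claim.

Next take $D=\lfloor\min\{\tau^{-\gamma},m/16\}\rfloor$ equally likely points, $K(i,j)=D^{1-1/\gamma}\mathbf 1_{i=j}$, and labels that are fair signs. Let $m_j$ and $u_j$ count the labeled and pool inputs at $j$. If $u_j>0$, then

$$f_{\mathbf z}(j)=\frac{\sum_{i\le m:\,x_i=j}y_i}{m_j+m\lambda/K^N(j,j)}\in[-1,1].$$

By Chebyshev's inequality, with probability at least $1/2$ we have $|m_j-m/D|\le m/(2D)$ and $u_j\ge u/(2D)$. In that case $K^N(j,j)\ge2^{1-q}D\lambda$, and $f_{\mathbf z}(j)$ has conditional second moment at least $cD/m$. This is the second claim.

Finally, use the same kernel with $D=\lceil m^{\gamma/(2r+\gamma)}\rceil$, and labels $\pm1$ whose mean at each point is $\pm\frac12D^{-r/\gamma}$. Changing the sign of one mean changes the law of the data by a Kullback divergence at most $CmD^{-1-2r/\gamma}\le C$. Assouad's lemma [17, Theorem 2.12] gives risk at least $cD^{-2r/\gamma}$. Rescale as above. □

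### 5.2. An Example with an Unstable Extension

Define $\tau_0$ by

$$\tau_0^{2r+q\gamma/2}=\frac1{u\,m^{\gamma(q/2-1)}}.\tag{14}$$

**Proposition 13.** *Let $N\ge2$, $r\le1/2$ and $c_0>0$. There are $c>0$ and $\omega_0\ge1$ with the following property for all large $m$. If $p$, $\xi=m\tau$ and $\omega=p\tau^{-2r}$ satisfy*

$$\xi\le m^{-c_0},\qquad\frac{\tau^{-\gamma}}m\le p\le\frac14,\qquad\omega_0\le\omega\le\frac1\xi,\qquad\omega^{2-\gamma/2}\le\Big(\frac{\tau_0}\tau\Big)^{2r+q\gamma/2},\tag{15}$$

*then $\mathcal R'(\tau)\ge cp$.*

The example has a signal point, a rare point, and many light points that we call tags. The cheapest fit of the signal takes a very large value at the rare point, which has no label. This fit is small at tags seen once in the pool, but of order one at unseen tags.

*Proof.* Let $\Theta\ge1$ be a constant, fixed in Step 4. The constants $c,C$ below do not depend on $\Theta$ or $\omega_0$. Terms $o(\cdot)$ refer to $m\to\infty$ with $\Theta$ fixed, uniformly under (15).

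*Step 1: the construction.* Put

$$b=\tau^r,\quad a=(mp)^{-1/2},\quad\theta=\Theta\xi^{q/2},\quad\eta=\sqrt\omega\,\xi^{q/2}/m,\quad W=\lceil\omega up\rceil.$$

Then $b^2=p/\omega$ and $mp\ge m^\gamma$. Since $q\ge4$, we have $\eta\le\sqrt\xi\,\tau$. The last condition in (15) is equivalent to $\omega up(\eta/\omega)^\gamma\le1$. Consequently,

$$u\eta\le\frac{(\eta/\omega)^{1-\gamma}}p\le\frac{\tau^{1-\gamma}}p\le m\tau,\qquad\text{and also}\qquad am\eta\cdot\frac{b\sqrt m}\theta=\frac1\Theta.\tag{16}$$

Let $e_1,e_2,e_3,e_1',\dots,e_W'$ be orthonormal. Define $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $\rho$ as follows.

| Point | Probability | $\Phi$ | Label |
|---|---|---|---|
| signal point $x_\circ$ | $1-p-1/m$ | $\theta m^{-1/2}e_2+\sqrt\tau\,e_3$ | $b$ |
| rare point $x_\bullet$ | $1/m$ | $e_1+e_2$ | $0$ |
| tag $w\in\{1,\dots,W\}$ | $p/W$ | $ae_1+\sqrt{u\eta}\,e_w'$ | $0$ |

We identify $\mathcal H_K$ with the span of the features and write $v_j=\langle v,e_j\rangle$.

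The kernel is bounded by $2$. The operator $T$ is at most twice the direct sum of its compressions to $\operatorname{span}\{e_1,e_2,e_3\}$ and to the tag coordinates. The latter is diagonal with entries at most $\eta/\omega$. So $\operatorname{tr}L_K^\gamma\le C+2W(\eta/\omega)^\gamma\le C$. Also $\|f_\rho\|_\rho\le b$ and $\|f_\rho\|_K\le b/\sqrt\tau$, so Hölder's inequality gives

$$\|L_K^{-r}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2r}\|f_\rho\|_K^{2r}\le1.$$

Thus the example is admissible.

*Step 2: a likely event.* Let $n_\circ,n_\bullet,n_w$ be the counts in the pool. With probability at least $1/20$, all of the following hold.

1. No labeled input equals $x_\bullet$, and $\alpha_\bullet=mn_\bullet/u\in[1/4,4]$.
2. We have $\alpha=\sum_wn_w/(up)\in[1/2,2]$ and $\max_wn_w\le\log m$. At least $m/4$ labeled inputs equal $x_\circ$, and at least $mp/2$ are tags.
3. The sum of $(n_{x_i}-1)^2$ over the labeled inputs that are tags is at most $200mp/\omega$.

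Indeed, $(1-1/m)^m\ge1/4$. The unlabeled count at $x_\bullet$ is binomial with mean $n/m\ge1$ and median at least $\lfloor n/m\rfloor$. By Markov's inequality it therefore lies in $[n/(2m),4n/m]$ with probability at least $1/4$. So item 1 has probability at least $1/16$.

Item 2 has probability $1-o(1)$, by Chebyshev's inequality and the bound $\mathbb P(\max_wn_w\ge k)\le u/k!$. The sum in item 3 has mean at most $mp(\omega^{-1}+\omega^{-2})$, so item 3 fails with probability at most $1/100$.

We work on this event and take $\omega_0\ge800$. By items 2 and 3, at least $mp/4$ labeled inputs are tags with $n_w=1$.

*Step 3: the leading eigenspace.* The compression of $A$ to $\{e_1,e_2\}^\perp$ is diagonal, with entries $\tau n_\circ/u$ and $\eta n_w$. All are at most $\tau$. The compression to $\operatorname{span}\{e_1,e_2\}$ has norm at most $C/m$. By positivity, the off-diagonal block has norm at most $C\sqrt{\tau/m}$. Hence, in operator norm,

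$$mA=\begin{pmatrix}\alpha+\alpha_\bullet&\alpha_\bullet\\\alpha_\bullet&\alpha_\bullet\end{pmatrix}\oplus0+o(1).$$

So the two largest eigenvalues of $A$ lie in $[c/m,C/m]$. By the min–max principle, all others are at most $\tau$.

Let $V$ be the span of the two leading eigenvectors and $U=(mA|_V)^{-1}$, so that $\|U\|\le C$. For $v\in V$, the identity $v=mAUv$ gives

$$\|v\|\le2(|v_1|+|v_2|),\qquad(Uv)_1=\frac{v_1-v_2}\alpha+o(\|v\|).\tag{17}$$

The coordinates of the same identity along $e_w'$ and $e_3$ give the exact relations

$$v(w)=av_1+m\eta n_w\,(Uv)(w),\qquad v(x_\circ)=\frac\theta{\sqrt m}v_2+\frac{n_\circ}u\,\xi\,(Uv)(x_\circ).$$

For $0\le k\le\log m$ we have $km\eta\le\xi$, so we may define $\phi_k(v)=[(I-km\eta U)^{-1}v]_1$. Solving the two relations yields

$$v(w)=a\phi_{n_w}(v),\qquad v(x_\circ)=\frac\theta{\sqrt m}\big(v_2+o(\|v\|)\big).\tag{18}$$

By the resolvent identity and (17),

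$$|\phi_k(v)-\phi_1(v)|\le C|k-1|\,m\eta\|v\|,\qquad\phi_1(v)=v_1+m\eta\Big(\frac{v_1-v_2}\alpha+o(\|v\|)\Big).\tag{19}$$

*Step 4: the estimator has a large component in $V$.* Choose a nonzero $v^0\in V$ with $\phi_1(v^0)=0$. By (19), $v_1^0=o(\|v^0\|)$. By (17) and (18), we can scale $v^0$ so that $v^0(x_\circ)=b$ and $\|v^0\|\le Cb\sqrt m/\theta$.

Then (16), (18) and (19) give $|v^0(w)|\le C|n_w-1|/\Theta$. By items 1 and 3, the empirical loss of $v^0$ is at most $Cb^2/\Theta^2$. By (3), its penalty is at most $C\tau^qm^{q-1}\|v^0\|^2\le Cb^2/\Theta^2$.

Write $f_{\mathbf z}=v+g$ with $v\in V$ and $g\perp V$. Since $A\preceq\tau$ on $V^\perp$,

$$\|g\|_u^2\le\tau\|g\|^2\le\lambda\|f_{\mathbf z}\|_{K^N}^2\le J(f_{\mathbf z})\le J(v^0)\le Cb^2/\Theta^2.\tag{20}$$

We have $|f_{\mathbf z}(x_\circ)-b|^2\le4J(f_{\mathbf z})$ by item 2, and $|g(x_\circ)|^2\le2\tau\|g\|^2$. Hence $|v(x_\circ)-b|\le Cb/\Theta$. Fix $\Theta$ so large that $v(x_\circ)\ge b/2$. By (18) and (16),

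$$am\eta\|v\|\ge\frac1{4\Theta}.\tag{21}$$

*Step 5: unseen tags.* Write $g(w)=ag_1+z_w$, where $z_w=\sqrt{u\eta}\,\langle g,e_w'\rangle$. From $\eta n_w\le\tau$, (16) and (20),

$$\frac1u\sum_wn_wz_w^2\le Cb^2,\qquad\frac1m\sum_wz_w^2\le Cb^2.$$

The first bound, together with $\|g\|_u^2\le Cb^2$ and $\alpha\ge1/2$, gives $p(ag_1)^2\le Cb^2$. That is, $|ag_1|\le C/\sqrt\omega$.

At each labeled tag with $n_w=1$ we have $f_{\mathbf z}(w)=a\phi_1(v)+ag_1+z_w$, and there are at least $mp/4$ such tags. The second bound and $J(f_{\mathbf z})\le Cb^2$ therefore give $|a\phi_1(v)|\le C/\sqrt\omega$.

On the other hand, (17) and (19) imply $m\eta\|v\|\le C(|v_1|+|\phi_1(v)|)$. If $n_w=0$, every element of $\mathcal F$ is orthogonal to $e_w'$. At such a tag, (21) gives

$$|f_{\mathbf z}(w)|=a|v_1+g_1|\ge\frac c\Theta-\frac C{\sqrt\omega}\ge\frac c{2\Theta},$$

provided $\omega_0$ is large enough. At most $2up\le W/2$ tags occur in the pool. The others have total probability at least $p/2$, and $f_\rho$ vanishes on them. This proves the proposition. □

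## 6. Conclusions and Discussions

For $2r+\gamma>1$, the iterated kernel attains the minimax rate with any amount of unlabeled data, and iterations beyond $\log_2r$ do not worsen the bound. For $2r+\gamma<1$, one iteration is still safe. Further iterations are safe, among pools with $n\ge m$, precisely when $n$ reaches $m^{\beta_N}$, up to logarithms. In particular, replacing the averages in (1) by integrals is not harmless in this range.

Several questions remain. We have not decided whether the logarithms in Theorem 6 are necessary. Below the threshold, when $2^N\gamma<2r(2-\gamma)$, we prove a polynomial loss but do not identify its exponent. Our lower bounds for the algorithm assume $n\ge m$ and a regularization parameter that does not depend on the data. They are worst-case statements over kernels and distributions, so a particular pair may need fewer unlabeled points.

## Appendix

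We use two published inequalities.

(1) *Talagrand's inequality* [18]. Let a separable class of functions $\phi$ satisfy $|\phi|\le B$ and $\mathbb E\phi^2\le v$. For independent copies $z_1,\dots,z_m$, let $Z=\sup_\phi|m^{-1}\sum_i\phi(z_i)-\mathbb E\phi|$. With probability at least $1-e^{-\ell}$,

$$Z\le C\big(\mathbb EZ+\sqrt{v\ell/m}+B\ell/m\big),\tag{A.1}$$

where $C$ is absolute.

(2) *Bernstein's inequality with intrinsic dimension* ([19, Chapter 7]; see [20] for the passage to Hilbert spaces). Let $Y_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le B$ and $\sum_i\mathbb EY_i^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+B/3$,

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>s\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+Bs/3}\Big).\tag{A.2}$$

*Proof of Lemma 7.* Let $\Psi_x=(T+t)^{-1/2}K_x$ and $k\in\{m,u\}$. Apply (A.2) to $Y_i=(\Psi_{x_i}\otimes\Psi_{x_i}-T(T+t)^{-1})/k$, $i\le k$, with

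$$s=\frac18,\qquad B=\frac1{mt},\qquad\Sigma=B\big(T(T+t)^{-1}+e\otimes e\big),$$

where $e$ is any unit vector. Then $B\le\|\Sigma\|\le2B$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le1/t+1\le2m$. So each half of (6) fails with probability at most $16me^{-cmt}$, with $c$ absolute. This is at most $\delta/4$ when $C_0$ is large. □

*Proof of Theorem 6.* Recall that $\tau_*=m^{-1/(2r+\gamma)}$. Let $\beta'$ be the right side of (5) without the positive part. By (14),

$$(\tau_0/\tau_*)^{2r+q\gamma/2}=m^{\beta'}/u,\qquad\tau_0^{2r}\asymp m^{-\zeta}.\tag{A.3}$$

*Upper bounds.* If $1/2<r\le q$, apply Theorem 4(a) with $\tau=\tau_*$ and $\delta=1/m$. The exceptional event contributes at most $4M^2/m$.

If $r\le1/2$, apply Theorem 5 with

$$\tau=\max\{\tau_*,\ (m\mu)^\chi\tau_0\},\qquad\chi=\frac{\gamma(q/2-1)}{2r+q\gamma/2}\in[0,1).$$

Each term in the bracket of (4) is then at most $\tau^{2r}$. Since $m\mu\le C\log m$, (A.3) gives the upper bounds in (i) and (iii). No logarithm arises if $N=1$, where $\chi=0$, or if $\beta>\beta'$.

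*Lower bounds.* By (13) it suffices to bound $\inf_\tau\mathcal R'(\tau)$. If $r>q$, Lemma 12 bounds it below by $cm^{-2q/(2q+\gamma)}$, which proves (ii) in this case.

Now let $1\le\beta<\beta_N$. Then $N\ge2$ and $2r+\gamma<1$. By (A.3), (14) and $u\ge m$, there is $c_0>0$ such that

$$m^{c_0}\tau_*\le\tau_0\le m^{-1-c_0}$$

for large $m$. Take $\tau_1\in[\tau_*,\tau_0]$, specified below, and put $p=\tau_1^{2r}$. We show that $\mathcal R'(\tau)\ge cp$ for every $\tau>0$.

Let $\omega=(\tau_1/\tau)^{2r}$. If $\omega<\omega_0$, the first claim of Lemma 12 suffices. If $\omega\ge\omega_0$ and $\tau^{-\gamma}/m>p$, the second claim suffices. In the remaining case $\tau\le\tau_1$ and $\omega\le\tau_1/\tau\le1/(m\tau)$, so the first three conditions in (15) hold. The fourth reads

$$(\tau_1/\tau)^{r(4-\gamma)}\le(\tau_0/\tau)^{2r+q\gamma/2}.\tag{A.4}$$

If $q\gamma\ge2r(2-\gamma)$, then (A.4) holds with $\tau_1=\tau_0$. Proposition 13 and (A.3) give the lower bound in (iii).

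In general, take $\tau_1=m^{\epsilon'}\tau_*$ with $0<\epsilon'<c_0$. The condition $\tau^{-\gamma}/m\le p$ gives $\tau_1/\tau\le m^{\epsilon'(1+2r/\gamma)}$, while $\tau_0/\tau\ge m^{c_0-\epsilon'}$. So (A.4) holds when $\epsilon'$ is small. Proposition 13 then gives $\inf_\tau\mathcal R'(\tau)\ge cm^{2r\epsilon'}\tau_*^{2r}$, which proves (ii). □
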